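# Regularized InfoNCE Is Gaussian Without an Alignment Assumption: Optimal Rates and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive representations are often modeled as Gaussian. Betser et al. (2026) showed that a Gaussian law is asymptotically optimal for InfoNCE with a vanishing regularizer, assuming that uniform representations nearly attain the maximal-correlation bound on alignment. We show that this assumption fails for every fixed augmentation whose views have finite, nonzero mutual information, and we remove it. Let $d$ be the embedding dimension, $\alpha$ the inverse temperature and $\beta$ the regularization weight. For arbitrary data and augmentations, once $d$ and $\beta d$ are large enough in terms of $\alpha$, every $k$-dimensional projection of every optimal law is within $O(k\alpha^2/(\beta d)^2)$ of a Gaussian in relative entropy. This rate is optimal for every $k\le d$, and the bound extends to approximate minimizers. For every fixed augmentation we also find the exact value of $\lim\beta d$ at which the Gaussian law becomes asymptotically optimal. Below it, minimizers have a direction whose second moment does not vanish.

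## 1 Introduction

The InfoNCE loss pulls two views of an example together and pushes unrelated examples apart (Wang & Isola, 2020). Betser et al. (2026) proposed an explanation for the approximately Gaussian statistics of the resulting representations. They add a regularizer of weight $\beta$ that favors small norm and high entropy. Their main theorem states that the uniform angular law, and hence the Gaussian law, is asymptotically optimal already for $\beta$ of order $1/d$.

That theorem has two limitations. It assumes that uniformly distributed representations asymptotically reach the largest alignment available to any centered representation. It also controls only the value of the objective at the Gaussian law, and gives no estimate on the minimizers. This leaves a question: *for arbitrary augmentations, how much regularization makes the minimizers themselves Gaussian?*

Our **main contributions** are:

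- **No alignment assumption.** The Gaussian law is optimal up to $O(\alpha^2/(\beta d))$ for every augmentation, including those that vary with $d$. We also sharpen the earlier bound throughout its range (Theorem 1).
- **Gaussian projections of minimizers.** Every $k$-dimensional projection is within $O(k\alpha^2/(\beta d)^2)$ of a Gaussian in relative entropy, with a universal constant (Theorem 2).
- **Matching lower bounds.** Both rates are optimal up to universal constants (Theorem 3).
- **A sharp threshold.** For every fixed augmentation, the Gaussian law is asymptotically optimal if and only if $\lim\beta d$ is at least an explicit spectral quantity (Theorem 4).

## 2 Related Work

**Contrastive learning and InfoNCE.** We use the population loss of Wang & Isola (2020). The regularized objective and its reduction to angular laws are due to Betser et al. (2026), the closest earlier work. The spectral view of augmentations goes back to HaoChen et al. (2021). Cai et al. (2026) study Gibbs equilibria of population energies derived from InfoNCE, and Torralba & Weiss (2026) analyze a loss that agrees with InfoNCE on Gaussian representations.

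**Gaussian regularization.** Butakov et al. (2024) and Balestriero & LeCun (2025) design objectives with Gaussian targets. Zhao et al. (2026) bound the excess InfoNCE loss over perfectly aligned uniform pairs by a Gaussianity statistic. Xu (2026) gives finite models in which a Gaussian regularizer forces optimal encoders to retain nuisance variables. Ahnouch & Elaachak (2026) show that cosine losses leave the radial law free, so a Gaussian radius must come from the regularizer. Our subject is the angular law, where alignment and regularization compete. We know of no earlier projection rate or threshold for this objective under general augmentations.

**Hyperspherical geometry and entropy.** Projections of the uniform law are nearly Gaussian (Diaconis & Freedman, 1987), but our minimizers are generally not uniform. We study them with transport inequalities (Talagrand, 1996; Otto & Villani, 2000) and variations along flows (Jordan et al., 1998). Seeking marginal entropy bounds that improve on global ones is in the spirit of Lacker (2023). Theorem 4 uses a splitting in the style of concentration-compactness (Lions, 1984), Gaussian rounding as in Briët et al. (2010), and the second-moment argument of Diaconis & Freedman (1984).

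## 3 Setup

**Data and pairs.** Two views $X,Y$ in a standard Borel space are conditionally i.i.d. given a base sample $X_0$. Their marginal $p_X$ is nonatomic and their joint law is $p_{XY}$. We call this model a *channel*. The Euclidean norm is $|\cdot|$, while $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(p_X)$. For scalar or vector-valued $h$, set
$$Th(x)=\mathbb E[h(Y)\mid X=x],\qquad T_0h=Th-\mathbb Eh,\qquad A(h)=\mathbb E[h(X)\cdot h(Y)]=\langle h,Th\rangle .$$
Since $A(h)=\mathbb E|\mathbb E[h(X)\mid X_0]|^2$, both $T$ and $T_0$ are positive semidefinite contractions. The squared maximal correlation of $X$ and $X_0$ is $\eta_2=\|T_0\|_{\rm op}$.

Let $s_d$ be the supremum of $\sum_{i=1}^d\|T\phi_i\|^2$ over orthonormal mean-zero functions $\phi_i$. Then $s_d\le\min\{d\eta_2^2,\operatorname{tr}T_0^2\}$.

**Regularized InfoNCE.** Let $d\ge2$ and $\alpha,\beta>0$, and put
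$$n=d-1,\qquad \varepsilon=\frac{\alpha}{\beta n}.$$
For a measurable encoder $f$ into $\mathbb R^d$, let $\rho$ be the law of $f(X)$ and $\mu$ the law of its direction $\hat f(X)$. The objective is
$$J(f)=\Phi(\mu)-\alpha A(\hat f)+\beta\,\mathrm{KL}(\rho\|\gamma),\qquad \Phi(\mu)=\int\log\Big(\int e^{\alpha u\cdot v}\mu(dv)\Big)\mu(du).$$
Here $\gamma=\mathcal N(0,I_d)$; other variances follow by rescaling $f$. Theorems 1, 2 and 4 use only the rotation invariance of $\gamma$, so they also cover Gaussians truncated to a ball.

Let $\sigma$ be uniform on $\mathbb S^{d-1}$ and $D(\mu)=\mathrm{KL}(\mu\|\sigma)$. The chain rule gives $\mathrm{KL}(\rho\|\gamma)=D(\mu)+\mathrm{Rad}(f)$, where $\mathrm{Rad}(f)\ge0$ is the conditional relative entropy of the radius given the direction. Let $\mathrm{Align}(\mu)$ be the supremum of $A(g)$ over encoders $g$ with law $\mu$. Define
$$\tilde J(\mu)=\Phi(\mu)-\alpha\,\mathrm{Align}(\mu)+\beta D(\mu),\qquad J^*=\inf\tilde J=\inf J,$$
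$$\mathrm{Gap}=\tilde J(\sigma)-J^*,\qquad \mathrm{ex}(f)=J(f)-J^*,\qquad \delta=\eta_2-\mathrm{Align}(\sigma)\ge0 .$$
An *optimal law* $\rho^*$ has a minimizer of $\tilde J$ as its angular part and an independent $\chi_d$ radius.

**Known inequalities.** Let $W$ be the quadratic Wasserstein distance for the geodesic metric on the sphere. We use
$$\Phi(\mu)\ge\Phi(\sigma),\tag{1}$$
$$2nD(p\sigma)\le\int|\nabla p|^2/p\;d\sigma\quad\text{for positive Lipschitz densities }p,\tag{2}$$
$$nW(\mu,\sigma)^2\le2D(\mu),\tag{3}$$
$$\log\int e^{\ell}d\sigma\le\int\ell\,d\sigma+\frac{L^2}{2n}\quad\text{for }L\text{-Lipschitz }\ell.\tag{4}$$
Eq. (1) is from Wang & Isola (2020, Theorem 1 and its proof). Eq. (2) is the spherical log-Sobolev inequality (Mueller & Weissler, 1982; Bakry et al., 2014). It implies (3) by Otto & Villani (2000), and (4) by Herbst's argument. The mean $m(\mu)$ satisfies $|m(\mu)|\le W(\mu,\sigma)$, and Jensen's inequality gives $\Phi(\mu)\ge\alpha|m(\mu)|^2$.

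### 3.1 Alignment bound

Encoders can approximately realize any coupling.

**Lemma 1.** *Let $(U,V)$ be square-integrable random vectors in $\mathbb R^d$, with $U$ distributed as $f(X)$. For every $\zeta>0$ there is $g$ such that $g(X)$ is distributed as $V$ and $\|f-g\|\le(\mathbb E|U-V|^2)^{1/2}+\zeta$.*

**Proposition 1 (Transport-controlled alignment).** *We have $|\mathrm{Align}(\mu)-\mathrm{Align}(\nu)|\le2W(\mu,\nu)$. With $W=W(\mu,\sigma)$,*
$$\mathrm{Align}(\mu)\le\mathrm{Align}(\sigma)+2\sqrt{s_d/d}\;W+W^2,\tag{5}$$
$$\mathrm{Align}(\mu)\le\eta_2+(1-\eta_2)|m(\mu)|^2-\big(\sqrt\delta-\sqrt{\eta_2}\,W\big)_+^2 .\tag{6}$$

Both are proved in Appendix A. Dropping the last term of (6) gives the alignment bound of Betser et al. The first claim makes $\tilde J$ weakly lower semicontinuous, so optimal laws exist.

## 4 Gaussianity from Regularized InfoNCE

We first bound the distance of the whole law from the Gaussian. We then treat individual projections, and finally the critical regime where $\beta d$ stays bounded.

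### 4.1 Gaussian laws without an alignment assumption

Theorem 1 of Betser et al. rests on the bound $\mathrm{Gap}\le\alpha\delta$ for $\beta\ge\alpha(1-\eta_2)/(Cn)$. It concludes that $\mathrm{Gap}\to0$ under the assumption $\alpha\delta\to0$, and that $\mathrm{Gap}=0$ when $\delta=0$. Their universal constant satisfies $D(\mu)\ge Cn|m(\mu)|^2$, and small exponential tilts of $\sigma$ show that $C\le1/2$. Part (b) below therefore contains their theorem.

**Theorem 1.** *The following hold for every channel.*

*(a) If $\varepsilon\le1/4$, then $\mathrm{Gap}\le8\beta\varepsilon^2s_d\le16\alpha\eta_2^2\varepsilon$, and every encoder satisfies*
$$\mathrm{KL}(\rho\|\gamma)\le32\,\varepsilon^2s_d+4\,\mathrm{ex}(f)/\beta .$$

*(b) If $\beta\ge\beta_0=2\alpha(1-\eta_2)/n$, then, reading $0/0$ as $0$,*
$$\mathrm{Gap}\le\alpha\delta\cdot\frac{2\alpha\eta_2}{2\alpha\eta_2+(\beta-\beta_0)n}.$$

*Proof.* Let $D=D(\mu)<\infty$ and $W=W(\mu,\sigma)$. By (1), (3), (5) and the AM–GM inequality,
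$$\tilde J(\mu)-\tilde J(\sigma)\ge\beta\big[(1-2\varepsilon)D-2\varepsilon\sqrt{2s_dD}\big]\ge\beta\big[D/4-8\varepsilon^2s_d\big].$$
This bounds the gap. The entropy bound follows because $\mathrm{ex}(f)\ge\tilde J(\mu)+\beta\,\mathrm{Rad}(f)-\tilde J(\sigma)$.

For (b), Eqs. (1), (3), (6) and $|m(\mu)|\le W$ give
$$\tilde J(\mu)-\tilde J(\sigma)\ge\tfrac12(\beta-\beta_0)nW^2+\alpha\big(\sqrt\delta-\sqrt{\eta_2}\,W\big)_+^2-\alpha\delta .$$
Minimizing over $W\ge0$ proves the claim. ∎

### 4.2 Gaussian projections of minimizers

When $s_d$ is of order $d$, the entropy bound in Theorem 1 is small only for $\beta\gg\alpha/\sqrt d$. Projections become Gaussian under much weaker regularization. A subscript $E$ denotes orthogonal projection of a vector, or of a law, onto a subspace $E$.

**Theorem 2 (Gaussian projections).** *Let $n\ge\alpha^2$ and $\beta n\ge100\max\{\alpha,\alpha^2\}$. For every channel, every encoder $f$ and every subspace $E$ of dimension $1\le k\le d$,*
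$$\mathrm{KL}(\rho_E\|\gamma_E)\le2500\,k\varepsilon^2+2\,\mathrm{ex}(f)/\beta .$$

The proof is in Appendix B. It minimizes a modified objective that rewards non-Gaussianity along $E$, and shows that even this minimizer has small Fisher information along $E$. Pinsker's inequality then gives the following.

**Corollary 1.** *Fix $\alpha$ and let the channel vary arbitrarily with $d$. Suppose $\beta d\to\infty$ and $\mathrm{ex}(f_d)=o(\beta)$. Then the projections of $f_d(X)$ onto subspaces of dimension $k=o((\beta d)^2)$ approach the standard Gaussian in total variation, uniformly over the subspace.*

For example, $\beta=(\log d)/d$ suffices for all fixed $k$. The rates cannot be improved.

**Theorem 3 (Lower bounds).** *Fix $\alpha$, and let $d\to\infty$ and $\varepsilon\to0$. For all large $d$, every optimal law $\rho^*$ satisfies the following.*

*(a) Let $X=\frac12X_0+\frac{\sqrt3}2N$, with $X_0,N$ independent standard Gaussians in $\mathbb R^{\lfloor d/2\rfloor}$. For every $1\le k\le d$, some $k$-dimensional $E$ has $\mathrm{KL}(\rho^*_E\|\gamma_E)\ge k\varepsilon^2/800$. Moreover, $\mathrm{Gap}\ge\alpha\varepsilon/3200$.*

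*(b) For a fixed channel with $0<\operatorname{tr}T_0<\infty$, some line $E$ has $\mathrm{KL}(\rho^*_E\|\gamma_E)\ge c\varepsilon^2$, where $c>0$ depends only on the channel.*

**Corollary 2.** *Fix $\alpha$ and a channel with $0<\operatorname{tr}T_0<\infty$. Then $\mathrm{KL}(\rho^*\|\gamma)\to0$ if and only if $\beta d\to\infty$. In that case $\mathrm{KL}(\rho^*\|\gamma)=\Theta((\beta d)^{-2})$.*

Appendix C proves both. Corollary 2 concerns the entire $d$-dimensional law. It applies to Gaussian channels of fixed dimension with correlation in $(0,1)$.

### 4.3 The critical regularization weight

Fix the channel and $\alpha$. In this subsection we also allow $\beta=0$, meaning that the entropy term is dropped. The threshold depends on how much alignment is available without any dominant direction.

**Definition 1.** Maps $h_j$ from the data space to $\mathbb R^{d_j}$ form a *diffuse* sequence if $|h_j|$ is uniformly bounded and $\|\mathbb E[h_jh_j^\top]\|_{\rm op}\to0$. A function $w\in L^\infty(p_X)$ is a *majorant* if every diffuse sequence satisfies $A(h_j)\le\mathbb E[w|h_j|^2]+o(1)$.

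**Lemma 2.** *There is a unique majorant $w$ of least mean, and $w\ge0$. For every finite-valued $h$ there are encoders $\tilde g_d$, uniform on $\mathbb S^{d-1}$ and independent of $h(X)$, such that $\tilde g_d\cdot T\tilde g_d\to w$ weakly in $L^2$. Moreover, $\mathrm{Align}(\sigma)\to\mathbb Ew$.*

The proof is in Appendix D. With this $w$, define
$$\Delta=\sup_{\|h\|=1}\big\{\langle h,T_0h\rangle-\mathbb E[wh^2]\big\}.$$
Clearly $\Delta\le\eta_2$. Summing over coordinates gives $A(\tilde g_d)-\mathbb Ew\le\Delta$, so $\Delta\ge0$.

**Theorem 4 (Sharp threshold).** *Suppose $\beta d\to b\in[0,\infty]$.*

*(a) If $b\ge2\alpha\Delta$, then $\mathrm{Gap}\to0$.*

*(b) If $b<2\alpha\Delta$, then $\liminf\mathrm{Gap}>0$. Every sequence with $\mathrm{ex}(f_d)\to0$ then satisfies $\liminf\|\mathbb E[\hat f_d\hat f_d^\top]\|_{\rm op}>0$.*

In case (b), some projections $\sqrt d\,\theta_d\cdot\hat f_d(X)$ with $|\theta_d|=1$ are not even tight.

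The proof uses two elementary inequalities. For sphere-valued $g$ and bounded scalar $\phi$, positivity of $T$ gives
$$A((1+\phi)g)\ge A(g)+2\,\mathbb E[\phi\;g\cdot Tg].\tag{7}$$
For $|h|\le1$ and $0<t<1$, take $\phi=\sqrt{1-t|h|^2}-1$. Then $2\phi=-t|h|^2-\phi^2$ and $|\phi|\le t$, so
$$A\big((\sqrt t\,h,\ \sqrt{1-t|h|^2}\,g)\big)\ge A(g)+t\big(A(h)-\mathbb E[|h|^2g\cdot Tg]\big)-t^2.\tag{8}$$

*Proof of Theorem 4.* Put $a=\mathbb Ew$. By (4), $0\le\Phi(\sigma)\le\alpha^2/(2n)$, so $\tilde J(\sigma)\to-\alpha a$.

(a) Take any sequence of sphere-valued encoders $f=f_d$ with laws $\mu$, and let $W=W(\mu,\sigma)$. Write $f=h+r$, where $h$ is the projection onto the top $k=\lceil\sqrt d\rceil$ eigenvectors of $\mathbb E[ff^\top]$. The remainders are diffuse, since $\|\mathbb E[rr^\top]\|_{\rm op}\le1/k$. Hence
$$A(f)=A(h)+A(r)\le A(h)+a-\mathbb E[w|h|^2]+o(1).$$
Also $\Phi(\mu)\ge\alpha|\mathbb Eh|^2$ and $\|h\|\le\sqrt{k/d}+W$. By (3) and the definition of $\Delta$,
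$$\Phi(\mu)-\alpha A(f)+\beta D(\mu)\ge-\alpha a+\big(\tfrac12\beta n-\alpha\Delta\big)W^2-o(1).$$
Since $W$ is bounded, $J^*\ge-\alpha a-o(1)$.

(b) By density and scaling, choose a finite-valued scalar $h$ with $|h|\le1$ and
$$\kappa:=\alpha\big(\langle h,T_0h\rangle-\mathbb E[wh^2]\big)-\tfrac b2\|h\|^2>0.$$
Fix $0<t<1/4$. Let $\mu_d$ be the law of $(S,\sqrt{1-S^2}\,\omega)$, where $S=\sqrt t\,h(X)+U/d$. Here $U$ is uniform on $[0,1]$, $\omega$ is uniform on $\mathbb S^{d-2}$, and $X,U,\omega$ are independent.

The $W$-distance from $\mu_d$ to the law of $(\sqrt t\,h,\sqrt{1-th^2}\,\tilde g_{d-1})$ tends to zero. Proposition 1, Lemma 2 and (8) give
$$\mathrm{Align}(\mu_d)\ge a+t\big(A(h)-\mathbb E[wh^2]\big)-t^2-o(1).$$
The density of $S$ is at most $d$. Under $\sigma$ the first coordinate has density $c_d(1-s^2)^{(d-3)/2}$, with $c_d\ge1/2$ for $d\ge3$. Therefore
$$\beta D(\mu_d)\le\beta\log(2d)-\tfrac12\beta d\;\mathbb E\log(1-S^2)=\tfrac b2t\|h\|^2+O(t^2)+o(1).$$
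Finally, with $S'$ an independent copy of $S$, Eq. (4) on $\mathbb S^{d-2}$ gives
$$\Phi(\mu_d)\le\mathbb E_S\log\mathbb E_{S'}e^{\alpha SS'}+o(1)=\alpha t(\mathbb Eh)^2+O(t^2)+o(1).$$
Thus $\limsup J^*\le-\alpha a-\kappa t+O(t^2)$, which is below $-\alpha a$ for small $t$.

If a subsequence of $\hat f_d$ were diffuse, then $J(f_d)\ge-\alpha A(\hat f_d)\ge-\alpha a-o(1)$ along it. This contradicts $\mathrm{ex}(f_d)\to0$. ∎

**Corollary 3.** *(a) If $p_{XY}\ll p_X\otimes p_X$, in particular if $I(X;Y)<\infty$, then $\mathrm{Align}(\sigma)\to0$ and the threshold is $2\alpha\eta_2$. The assumption $\alpha\delta\to0$ then fails unless the views are independent.*

*(b) If $\alpha\delta\to0$, then the threshold is $0$.*

*Proof.* Let $h_j$ be diffuse, with $\Sigma_j=\mathbb E[h_jh_j^\top]$. The uniformly bounded kernels $h_j(x)\cdot h_j(y)$ have squared $L^2(p_X\otimes p_X)$ norm $\operatorname{tr}\Sigma_j^2\to0$. In case (a) they therefore tend to zero in $L^1(p_{XY})$, so $w=0$ and $\Delta=\eta_2$. Note that $\eta_2=0$ only for independent views.

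For (b), the constant $\eta_2$ is a majorant, because $A(h_j)\le\eta_2\|h_j\|^2+\|\Sigma_j\|_{\rm op}$. If $\delta\to0$, it has least mean by Lemma 2. So $w=\eta_2$ and $\Delta=0$. ∎

## 5 Discussion and Conclusion

At fixed temperature, the product $\beta d$ governs the Gaussianity of regularized InfoNCE. For a fixed channel, the Gaussian law becomes asymptotically optimal at $\beta d=2\alpha\Delta$. When $\beta d\to\infty$, all fixed-dimensional projections of minimizers become Gaussian for every channel, at a rate that is optimal in the worst case.

A vanishing weight need not have a small effect. For the channels of Corollary 3(a) with dependent views, unregularized near-minimizers keep a dominant direction. With $\beta d\to\infty$ the minimizers become isotropic, but their alignment tends to zero by Theorem 1 and Proposition 1.

Our results concern the population loss over all measurable encoders. They do not address finite batches, restricted architectures or training dynamics. We have not optimized the numerical constants.

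## Appendix Overview

Appendix A proves the alignment bound, Appendix B the projection theorem, Appendix C the lower bounds, and Appendix D the lemma on majorants.

## A Transport and the alignment bound

### A.1 Proof of Lemma 1

Partition $\mathbb R^d$ into countably many Borel cells of diameter at most $\zeta/2$. Let $c(u)$ be a fixed representative of the cell containing $u$. For each cell $C$ of positive probability, the law of $X$ given $f(X)\in C$ is nonatomic. So some measurable map pushes it to the law of $V$ given $U\in C$.

These maps together define $g$, and $(c(f(X)),g(X))$ is distributed as $(c(U),V)$. Two applications of the triangle inequality finish the proof. ∎

For sphere-valued $f$, apply this construction with $V=rU$ and an independent radius $r$ drawn from the radial law of $\gamma$. The direction of $g$ then lies in the same cell as $f$. This confirms the identity $\inf J=\inf\tilde J$ of Betser et al.

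### A.2 Proof of Proposition 1

For sphere-valued $f,g$ we have $|A(f)-A(g)|=|\langle f-g,T(f+g)\rangle|\le2\|f-g\|$. Lemma 1 gives the first claim.

Let $f$ have law $\mu$, and choose $g$ with law $\sigma$ and $\|f-g\|\le W+\zeta$. The functions $\sqrt d\,g_i$ are orthonormal with mean zero, so $\|Tg\|^2\le s_d/d$. As $\zeta\to0$, Eq. (5) follows from
$$A(f)=A(g)+2\langle Tg,f-g\rangle+A(f-g).$$

Next, define $Sh=\eta_2(h-\mathbb Eh)-T_0h$, so that $0\le S\le\eta_2I$. Then
$$\|S^{1/2}f\|^2=\eta_2+(1-\eta_2)|m(\mu)|^2-A(f),\qquad\|S^{1/2}g\|^2\ge\delta .$$
The triangle inequality gives $\|S^{1/2}f\|\ge\sqrt\delta-\sqrt{\eta_2}\,(W+\zeta)$, which proves (6). ∎

## B Projection proofs

### B.1 Pair laws and first variations

Let $\Pi$ be the weak closure of the laws of $(g(X),g(Y))$ over sphere-valued $g$. It is compact and consists of symmetric laws. It is also stable under applying one continuous self-map of the sphere to both coordinates. For $\pi\in\Pi$ with marginal $\mu$, set
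$$\mathcal L(\pi)=\Phi(\mu)-\alpha\mathbb E_\pi[u\cdot v],\qquad\mathcal J(\pi)=\mathcal L(\pi)+\beta D(\mu).$$
Continuity of $\mathrm{Align}$ gives $\mathbb E_\pi[u\cdot v]\le\mathrm{Align}(\mu)$. For each $\mu$, equality holds for some limit of pair laws of encoders with law $\mu$. Hence $\min_\Pi\mathcal J=J^*$.

Define
$$Z(u)=\int e^{\alpha u\cdot v}\mu(dv),\qquad q(u,v)=\frac{e^{\alpha u\cdot v}}{Z(u)},\qquad M(u)=\int q(v,u)\,\mu(dv),$$
$$F(u)=2\,\mathbb E_\pi[v\mid u]-\int\big(q(u,v)+q(v,u)\big)\,v\,\mu(dv).$$
The field $F$ is bounded, $M\ge0$, and $\int M\,d\mu=1$. Let $Q$ be the Markov operator on $L^2(\mu)$ with kernel $q$.

Suppose $D(\mu)<\infty$. Move both coordinates by the flow $\psi_t$ of a smooth tangent field $\xi$. A change of variables gives $D(\psi_{t*}\mu)=D(\mu)-\int\log\mathrm{Jac}\,\psi_t\,d\mu$. Differentiating under the integrals at $t=0$,
$$\frac{d}{dt}\mathcal L=-\alpha\int\xi\cdot F\,d\mu,\qquad\frac{d}{dt}D=-\int\operatorname{div}\xi\,d\mu .\tag{9}$$

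We need one regularity fact. *If a probability density $p$ on the sphere has distributional gradient $pV$ with $V$ bounded, then $p>0$ and $\log p$ is Lipschitz with gradient $V$.* Indeed, the Sobolev chain rule shows that $\log(p+t)$ is $\|V\|_\infty$-Lipschitz for every $t>0$, and we let $t\downarrow0$.

### B.2 Proof of Theorem 2

Let $O_E$ be the group of orthogonal maps fixing $E$ pointwise, with Haar probability $dR$. A bar denotes the average of a law or a function over $O_E$. For $D(\mu)<\infty$, invariance of the density of $\bar\mu$ gives $D(\mu)=D(\bar\mu)+\mathrm{KL}(\mu\|\bar\mu)$.

**Step 1: a modified objective.** Define
$$\mathcal J_E(\pi)=\mathcal L(\pi)+\tfrac\beta2D(\mu)+\tfrac\beta2\mathrm{KL}(\mu\|\bar\mu).$$
Where finite, this equals $\mathcal J(\pi)-\frac\beta2D(\bar\mu)$. It is lower semicontinuous, so it has a minimizer $\pi\in\Pi$, with marginal $\mu=p\sigma$. Steps 1–4 concern this minimizer.

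Since $\mathcal J_E(\pi)\le\tilde J(\sigma)$, Eq. (1) and Proposition 1 give $\frac\beta2D(\mu)\le2\alpha W(\mu,\sigma)$. Together with (3), this yields
$$D(\mu)\le32n\varepsilon^2,\qquad W(\mu,\sigma)\le8\varepsilon.\tag{10}$$

**Step 2: Fisher information along $E$.** If $\xi$ is $O_E$-equivariant, its flow commutes with averaging and its divergence is invariant. So $D(\bar\mu)$ and $D(\mu)$ have the same derivative. As $\alpha/\beta=n\varepsilon$, stationarity and (9) give
$$\int\operatorname{div}\xi\,d\mu=-2n\varepsilon\int\xi\cdot F\,d\mu .$$
For arbitrary smooth $\xi$, apply this to the equivariant field $\int R^{-1}\xi(Ru)\,dR$. We obtain, in distributions,
$$\nabla\bar p(u)=2n\varepsilon\int p(Ru)\,R^{-1}F^{\tan}(Ru)\,dR,\tag{11}$$
where $F^{\tan}$ is the tangential part of $F$. By the regularity fact, $\varphi=\log\bar p$ is Lipschitz.

The gradient of $\bar p$ is orthogonal to the orbits of $O_E$. So for almost every $u$ it lies in $(E+\mathbb Ru)\cap u^\perp$. For a unit vector $e$ in this space, $e_{E^\perp}$ is parallel to $u_{E^\perp}$, and hence
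$$|e_{E^\perp}|\,|u_{E^\perp}|=|e_E\cdot u_E|\le|e_E|\,|u_E|.$$
Squaring shows that $|e_{E^\perp}|\le|u_E|$.

Put $B(u)=|F(u)_E|+|u_E|\,|F(u)|$. Pairing (11) with $e$ gives $|\nabla\bar p|\le2n\varepsilon\,\overline{pB}$. Cauchy–Schwarz gives $(\overline{pB})^2\le\bar p\;\overline{pB^2}$. By (2),
$$D(\bar\mu)\le2n\varepsilon^2\|B\|_{L^2(\mu)}^2.\tag{12}$$

**Step 3: a uniform bound on $M$.** For every law $\nu$, the Gibbs inequality gives $D(\bar\nu)\ge\int\varphi\,d\nu$, with equality at $\nu=\mu$. So $\pi$ also minimizes $\pi'\mapsto\mathcal J(\pi')-\frac\beta2\int\varphi\,d\mu'$, where $\mu'$ is the marginal of $\pi'$.

This functional can be differentiated along every smooth flow, because $\varphi$ is Lipschitz and $\mu\ll\sigma$. By (9) and the regularity fact,
$$\nabla\log p=n\varepsilon F^{\tan}+\tfrac12\nabla\varphi .$$
Now $\nabla M(u)$ is the tangential part of $\alpha\int q(v,u)\,v\,\mu(dv)$. Adding $\nabla M/\beta$ cancels the corresponding term of $n\varepsilon F^{\tan}$, and the other terms of $F$ have total norm at most $3$. Hence
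$$\ell=\log p-\varphi/2+M/\beta$$
is $3n\varepsilon$-Lipschitz. Since $M\ge0$, we have $p\le\sqrt{\bar p}\,e^\ell$. Also $\int\ell\,d\mu=D(\mu)-\frac12D(\bar\mu)+1/\beta$, so (10) gives
$$\int\ell\,d\sigma\le56n\varepsilon^2+1/\beta.$$

For a unit vector $\theta$ and $s>0$, Cauchy–Schwarz and (4) give
$$\log\int e^{s\theta\cdot u}d\mu\le\tfrac12\log\int e^{2\ell+2s\theta\cdot u}d\sigma\le\int\ell\,d\sigma+\frac{(3n\varepsilon+s)^2}{n}\le74n\varepsilon^2+\frac1\beta+\frac{2s^2}n.$$
Take $s=n/\alpha$, which is at least $\alpha$. By Jensen's inequality, $\log Z(\theta)$ is at most $\alpha/s$ times this bound and at least $-\alpha|m(\mu)|$. Thus
$$-8\alpha\varepsilon\le\log Z(\theta)\le74(\alpha\varepsilon)^2+\alpha\varepsilon+2 .$$
Since $\alpha\varepsilon\le1/100$, we conclude that $M\le\max Z/\min Z\le e^{2.1}<9$.

**Step 4: closing the estimate.** We have $\int|Qh|^2d\mu\le\int M|h|^2d\mu$, so $Q$ and its adjoint have norm at most $3$. Conditional expectation is a contraction. Therefore
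$$\|F_E\|_{L^2(\mu)}\le8\|u_E\|_{L^2(\mu)},\qquad|F|\le3+M\le12,$$
and $\|B\|_{L^2(\mu)}\le20\|u_E\|_{L^2(\mu)}$. Since $\mu_E=\bar\mu_E$, Eq. (3) gives
$$\|u_E\|_{L^2(\mu)}\le\sqrt{k/d}+\sqrt{2D(\bar\mu)/n}.$$
Substituting in (12),
$$\sqrt{D(\bar\mu)}\le20\varepsilon\sqrt{2k}+40\varepsilon\sqrt{D(\bar\mu)}.$$
As $\varepsilon\le1/100$, this gives $D(\bar\mu)\le2500k\varepsilon^2$.

**Step 5: arbitrary encoders.** It follows that $\min\mathcal J_E\ge J^*-\frac\beta2\cdot2500k\varepsilon^2$. So every law $\nu$ on the sphere satisfies
$$D(\bar\nu)\le2500k\varepsilon^2+2\big(\tilde J(\nu)-J^*\big)/\beta.\tag{13}$$
Write $f(X)=ru$ in polar coordinates, with $u\sim\nu$. Its projection is a function of $(r,u_E)$. Data processing, the chain rule and convexity of relative entropy give
$$\mathrm{KL}(\rho_E\|\gamma_E)\le\mathrm{KL}(\nu_E\|\sigma_E)+\mathrm{Rad}(f)\le D(\bar\nu)+\mathrm{Rad}(f).$$
Combine this with (13) and $\tilde J(\nu)+\beta\,\mathrm{Rad}(f)\le J(f)$. ∎

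## C Lower bound proofs

### C.1 A second-moment identity

Work in the regime of Theorem 3. Let $\mu$ minimize $\tilde J$. Let $\pi$ be a limit of pair laws of encoders with law $\mu$ that attains $\mathrm{Align}(\mu)$. Then $\pi$ minimizes $\mathcal J$. Minimality and (1) give $\mathrm{Align}(\mu)\ge\mathrm{Align}(\sigma)$, while Theorem 1 and (3) give $W(\mu,\sigma)\to0$.

For a unit vector $\theta$, put $t(u)=\sqrt d\,\theta\cdot u$. All error terms below are uniform in $\theta$. By (13) with $E=\mathbb R\theta$ and (3), the laws of $t$ under $\mu$ and $\sigma$ are at quadratic Wasserstein distance $O(\varepsilon)$. So $t$ converges to $\mathcal N(0,1)$ in that distance. In particular, $\mathbb Et\to0$, $\mathbb Et^2\to1$, and $t^2$ is uniformly integrable.

It follows that $Z\to1$ uniformly. Likewise $u\cdot v\to0$ and $q\to1$ in $L^2(\mu\otimes\mu)$, with $q\le e^{2\alpha}$.

The field $\xi=(\theta\cdot u)\theta-(\theta\cdot u)^2u$ has divergence $1-t^2$. By (9), $\mathbb Et^2-1=n\varepsilon\int\xi\cdot F\,d\mu$, where
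$$d\int\xi\cdot F\,d\mu=2\,\mathbb E_\pi\big[t(u)t(v)-t(u)^2\,u\cdot v\big]-2\int t\,Qt\,d\mu+\iint t(u)^2\big(q(u,v)+q(v,u)\big)\,u\cdot v\;d\mu\,d\mu .$$
The second term is $o(1)$, because $|\int t\,Qt\,d\mu-(\mathbb Et)^2|\le\|q-1\|_{L^2(\mu\otimes\mu)}\mathbb Et^2$. The third is $o(1)$ by uniform integrability.

Choose an encoder $f$ with law $\mu$ whose pair law is sufficiently close to $\pi$, and put $t_\theta=\sqrt d\,\theta\cdot f$. Then $A(f)\ge\mathrm{Align}(\sigma)-o(1/d)$, and
$$\|t_\theta\|^2-1=2\varepsilon\Big(\langle t_\theta,T_0t_\theta\rangle-\mathbb E[t_\theta^2\,f\cdot Tf]+o(1)\Big).\tag{14}$$

Let $s$ be the average of $\|t_\theta\|^2$ over an orthonormal basis of a $k$-dimensional subspace $E$. Then $\rho^*_E$ has second moment $ks$. The Gaussian maximum-entropy property gives
$$\mathrm{KL}(\rho_E^*\|\gamma_E)\ge\tfrac k2(s-1-\log s).\tag{15}$$

### C.2 Proof of Theorem 3(a)

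By Mehler's formula, $T$ has eigenvalue $4^{-j}$ on Hermite polynomials of degree $j$.

Consider the linear map $h=(X,0)/\sqrt d$ into $\mathbb R^d$, for which $\|h\|^2\to1/2$. Couple it with the uniform vector $V=(X,N')/|(X,N')|$, where $N'$ is an independent standard Gaussian. Then $\mathbb E[h\cdot V]\to1/2$. Lemma 1 yields a uniform encoder $g$ with $\langle h,g\rangle\ge1/2-o(1)$. Its linear part thus has squared norm at least $1/2-o(1)$, so $\mathrm{Align}(\sigma)\ge1/8-o(1)$.

Let $E_0$ consist of those $\theta\in\mathbb R^d$ for which $\theta\cdot f$ is orthogonal to all linear functions of $X$. Its dimension $r$ is at least $d/2$. For unit $\theta\in E_0$ we have $\langle t_\theta,T_0t_\theta\rangle\le1/16+o(1)$.

The average of $t_\theta^2$ over an orthonormal basis of $E_0$ is $(d/r)|f_{E_0}|^2$. This tends to $1$ in $L^1$, since $W(\mu,\sigma)\to0$ and $\mathrm{Var}_\sigma(|u_{E_0}|^2)\le1/d$. So the average of $\mathbb E[t_\theta^2f\cdot Tf]$ is $A(f)+o(1)\ge1/8-o(1)$. By (14), the average of $\|t_\theta\|^2$ is at most $1-\varepsilon/10$ for large $d$.

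For $k\le r$, take the span of the $k$ lowest eigenvectors of the quadratic form $\|t_\theta\|^2$ on $E_0$. Since $s-1-\log s\ge(1-s)^2/2$ for $s\le1$, Eq. (15) gives the lower bound $k\varepsilon^2/400$. For $k>r$, any $k$-dimensional $E\supset E_0$ gives at least $r\varepsilon^2/400\ge k\varepsilon^2/800$.

Finally, apply the case $k=d$ to a minimizer $\mu'$ at weight $2\beta$. Then
$$\tilde J_\beta(\mu')=\tilde J_{2\beta}(\mu')-\beta D(\mu')\le\tilde J(\sigma)-\beta d\varepsilon^2/3200.$$
Since $\beta d\varepsilon\ge\alpha$, the gap bound follows. ∎

### C.3 Proof of Theorem 3(b)

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $T_0$, and let $\phi$ be a unit eigenfunction for $\lambda_1>0$. Apply Lemma 1 to $(\phi,0,\dots,0)$, coupling $\phi$ monotonically with the first coordinate of a uniform vector. A nonconstant variable has positive covariance with a monotonically coupled Gaussian. We therefore obtain uniform encoders $g$ with $\liminf\langle\sqrt d\,g_1,\phi\rangle>0$. Hence $\liminf d\,\mathrm{Align}(\sigma)>0$.

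Let $K$ be the matrix of the quadratic form $\theta\mapsto\langle t_\theta,T_0t_\theta\rangle$. For large $d$, the map $\theta\mapsto t_\theta$ has squared norm at most $2$. So the $j$-th eigenvalue of $K$ is at most $2\lambda_j$. Since $d|m(\mu)|^2\to0$,
$$dA(f)-o(1)=\operatorname{tr}K\le\sum_j\min\{\|K\|_{\rm op},2\lambda_j\}.$$
Summability of the $\lambda_j$ now has two consequences. First, $\|K\|_{\rm op}$ is eventually bounded below by a positive constant depending only on the channel. Second, $\|Tf\|^2\le A(f)\to0$, so $\mathbb E[t_\theta^2f\cdot Tf]\to0$ by uniform integrability.

For a top eigenvector $\theta$ of $K$, Eq. (14) gives $\|t_\theta\|^2\ge1+c'\varepsilon$ with $c'>0$. Apply (15). ∎

### C.4 Proof of Corollary 2

If $\beta d\to\infty$, use Theorem 1(a) with $s_d\le\operatorname{tr}T_0$, together with Theorem 3(b).

Conversely, suppose minimizers $\mu_d$ satisfy $D(\mu_d)\to0$ while $\beta d$ is bounded along a subsequence. Choose $\varepsilon'\to0$ so slowly that $D(\mu_d)=o(\varepsilon'^2)$. Let $\mu_d'$ minimize at weight $\beta'=\alpha/(n\varepsilon')$. Eventually $\beta'>\beta$ along the subsequence, and adding the two optimality inequalities gives $D(\mu_d')\le D(\mu_d)$. This contradicts Theorem 3(b). ∎

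## D Proof of Lemma 2

**Step 1: existence.** Consider the supremum of $A(g)$ over sphere-valued $g$, in any dimension, with $\|\mathbb E[gg^\top]\|_{\rm op}\le\zeta$. Let $a$ be its limit as $\zeta\downarrow0$. Choose a diffuse sphere-valued sequence $g_j$ with $A(g_j)\to a$. After passing to a subsequence, $g_j\cdot Tg_j$ converges weakly in $L^2$ to some $w$, with $|w|\le1$ and $\mathbb Ew=a$.

Let $h_i$ be diffuse, scaled so that $|h_i|\le1$. Choose $j(i)\ge i$ such that $\mathbb E[|h_i|^2(g_{j(i)}\cdot Tg_{j(i)}-w)]\to0$. For $0<t<1$, the maps $(\sqrt t\,h_i,\sqrt{1-t|h_i|^2}\,g_{j(i)})$ are sphere-valued and diffuse. Their alignment is therefore at most $a+o(1)$. By (8),
$$\limsup_i\big(A(h_i)-\mathbb E[w|h_i|^2]\big)\le t.$$
Letting $t\downarrow0$ shows that $w$ is a majorant. Testing it on $\mathbf 1_Sg_j$ gives $\mathbb E[w\mathbf 1_S]\ge0$ for every measurable $S$, so $w\ge0$.

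**Step 2: uniqueness.** Test any majorant $w'$ on $(1+t\phi)g_j$, with $\phi$ bounded. By (7),
$$a+2t\,\mathbb E[\phi w]\le\mathbb E[w'(1+t\phi)^2].$$
At $t=0$ this gives $\mathbb Ew'\ge a$. If equality holds, letting $t\to0$ from both sides gives $\mathbb E[\phi w']=\mathbb E[\phi w]$. Hence $w'=w$.

**Step 3: rounding.** Fix $d$. Let $\Gamma_j$ be a standard Gaussian matrix with $d$ rows, and put $v_j=\Gamma_jg_j/|\Gamma_jg_j|$. For unit vectors $x,y$, both $\Gamma_jx\cdot\Gamma_jy/d-x\cdot y$ and $|\Gamma_jx|/\sqrt d-1$ have $L^2$ norm at most $\sqrt{2/d}$. So normalized projection changes an inner product by at most $5/\sqrt d$ in expectation. By Markov's inequality, with probability at least $1/2$ over $\Gamma_j$,
$$\mathbb E\big|v_j(X)\cdot v_j(Y)-g_j(X)\cdot g_j(Y)\big|\le10/\sqrt d.\tag{16}$$

Let $S$ be a level set of $h$ of positive probability, and let $\psi$ be continuous on the sphere with $\int\psi\,d\sigma=0$. With $X'$ an independent copy of $X$,
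$$\mathbb E_{\Gamma_j}\big(\mathbb E[\mathbf 1_S\psi(v_j)]\big)^2=\mathbb E\big[\mathbf 1_S(X)\mathbf 1_S(X')\,c_\psi\big(g_j(X)\cdot g_j(X')\big)\big].$$
Here $c_\psi(r)$ is the covariance of the values of $\psi$ at the directions of two standard Gaussian vectors with correlation $r$. It is bounded and continuous, and $c_\psi(0)=0$. Diffuseness gives $g_j(X)\cdot g_j(X')\to0$ in $L^2$, so the right side tends to zero. Thus, as $j\to\infty$, the conditional law of $v_j$ on $S$ converges weakly to $\sigma$, in probability over $\Gamma_j$.

We can therefore choose $j\ge d$ and $\Gamma_j$ so that (16) holds and all these conditional laws are within $1/d$ of $\sigma$ in $W$. Apply Lemma 1 on each level set. This gives $\tilde g_d$, uniform and independent of $h(X)$, with $\|\tilde g_d-v_j\|\le2/d$. Then
$$\mathbb E\big|\tilde g_d\cdot T\tilde g_d-g_j\cdot Tg_j\big|\le10/\sqrt d+4/d.$$
These functions are bounded by $1$, so $\tilde g_d\cdot T\tilde g_d\to w$ weakly in $L^2$.

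**Step 4: the limiting alignment.** Step 3 gives $\liminf\mathrm{Align}(\sigma)\ge a$. Uniform encoders of growing dimension are diffuse, so $\limsup\mathrm{Align}(\sigma)\le a$. ∎
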